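# A LIMIT LAW FOR THE BASINS OF SCHRÖDER'S METHOD OF GROWING ORDER ON COMPLEX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedded-relaxed iteration of Germani, Manes, Palumbo and Sciandrone, which is Schröder's method of the first kind, is studied on an arbitrary fixed complex polynomial of degree $d\ge2$ as its order $n+1$ tends to infinity. It is proved that, for a starting point with any fixed probability density in the plane, the probability of converging to a root tends to one. The limiting probability of each root is computed. The plane splits into two regions. Almost everywhere on the first, one step brings the iterate close to a root. On the second, the number of iterations has order $n/\log n$ in probability, and the root reached is asymptotically independent of the starting point. Its law is given by the half-planes on which the inverse branches of the polynomial are holomorphic. For simple roots, the Julia sets converge to the closure of the second region. Finally, it is shown that for some cubic polynomials the method fails on an open set for infinitely many $n$.

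*Key words:* Root-finding algorithms, Schröder's method, Higher order methods, Basins of attraction, Global convergence.

## 1. Introduction

This paper deals with the following problem:

$$\text{given a complex polynomial } f \text{ of degree } d\ge2,\quad\text{find one of its roots }\zeta_1,\dots,\zeta_l. \tag{1.1}$$

The roots are listed without repetition and may be multiple. Germani, Manes, Palumbo and Sciandrone [3] obtain an iteration of order at least $n+1$ at simple roots by expanding $f,f^2,\dots,f^n$ at the current point $z$ and treating the powers of the increment as independent unknowns:

$$f^i(z)+\sum_{k=1}^n\frac{(f^i)^{(k)}(z)}{k!}\,y_k=0,\quad i=1,\dots,n,\qquad\quad \Phi_n(z)=z+y_1. \tag{1.2}$$

The map $\Phi_n$ is Schröder's method of the first kind [11], also named after Euler. It is Newton's method for $n=1$ and Chebyshev's for $n=2$. The motivation given in [3] is the variety of basins of attraction produced by different methods, but the analysis there is local. It leaves open what raising the order does to the basins.

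For Schröder's second family, that of Halley and König, the answer is known: the basins approach the Voronoi cells of the roots [1], [5]. For the first family, Vrscay and Gilbert studied extraneous fixed points and cycles at particular orders [14], [15]. Recent work treats Chebyshev's method on special classes of polynomials [9], [10], and all orders for $p$th roots on a restricted region [4]. Smale, Shub and Kim [13], [12], [6] analyse steps that stay within the disc of convergence of the local inverse of $f$. We know of no result for large $n$ and general $f$ outside that regime. Moreover, by McMullen's theorem [7], no fixed $\Phi_n$ is generally convergent in degree $d\ge4$.

In this work the limit $n\to\infty$ is determined for every fixed $f$. If $f'(z)\ne0$, let $g_z$ be the local inverse of $f$ with $g_z(f(z))=z$, and let $\rho(z)$ be its radius of convergence at $f(z)$. Put $\rho=0$ at critical points, and define

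$$\Omega=\{\rho\ge|f|\},\qquad D=\{\rho<|f|\},\qquad q=|f|/\rho\ \text{ on } D. \tag{1.3}$$

Let $\Omega_j$ consist of $\zeta_j$ and of the points $z\in\Omega$ for which $g_z(s)\to\zeta_j$ as $s\to0$ inside the disc of convergence. These sets partition $\Omega$. Next, let $H_\theta=\{s:\operatorname{Re}(se^{-i\theta})>0\}$. Let $\nu_j(\theta)$ count the inverse branches of $f$ that are holomorphic on $H_\theta$ and tend to $\zeta_j$ at $0$. Set

$$\omega_j=\int_0^{2\pi}\nu_j(\theta)\,d\theta,\qquad \omega=\sum_j\omega_j,\qquad p=\frac{\omega}{2\pi d}. \tag{1.4}$$

We prove that $\omega\ge2\pi$ and that, for a starting point $z$ with any fixed probability density,

$$\mathbb P\bigl(\text{the iteration converges to }\zeta_j\bigr)\ \longrightarrow\ \mathbb P(z\in\Omega_j)+\frac{\omega_j}{\omega}\,\mathbb P(z\in D). \tag{1.5}$$

The right-hand sides sum to one. So the method becomes globally convergent in measure, although the series defining its step diverges on $D$.

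The divergence is what makes this happen. A point of $D$ is thrown exponentially far away and comes back with a nearly uniform argument and logarithmic modulus. This acts as a random restart, which succeeds with limiting probability $p\ge1/d$. The price is about $dn\log q(z)/\log n$ iterations. On $D$, therefore, raising the order makes the method slower.

The use of $\rho/|f|$, and the idea of finding good directions by counting critical values, come from [13] and [12]. The contour estimate below is a uniform version of classical singularity analysis [2].

Section 2 collects preliminary results, and Section 3 analyses one step of high order. Section 4 proves the limit law and shows that exact almost everywhere convergence can fail at arbitrarily large orders. Section 5 discusses practical consequences.

## 2. Preliminary results

Multiplying $f$ by a constant does not change $\Phi_n$, so we take $f$ monic. We regard $\Phi_n$ as a rational map of the sphere and write $w=f(z)$ throughout. Constants, including those in $O(\cdot)$, do not depend on $n$. The first lemma identifies (1.2) with the classical iteration and is not claimed as new.

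**Lemma 2.1.** *If $f'(z)\neq0$ and $w\ne0$, then*

$$\Phi_n(z)=\sum_{k=0}^n\frac{g_z^{(k)}(w)}{k!}(-w)^k=-\frac1{2\pi i}\oint g_z(s)\Bigl(1-\frac sw\Bigr)^{-n-1}\frac{ds}{s}, \tag{2.1}$$

*where the integral is over a small circle around $w$.*

**Proof.** System (1.2) has a unique solution when $f'(z)\ne0$ [3]. Define the linear functional $\ell(h)=h(z)+\sum_{k=1}^n h^{(k)}(z)y_k/k!$. Then $\ell(1)=1$ and $\ell(f^i)=0$ for $1\le i\le n$, so $\ell((f-w)^k)=(-w)^k$ for $k\le n$. Applying $\ell$ to

$$x=\sum_{k=0}^n\frac{g_z^{(k)}(w)}{k!}(f(x)-w)^k+O\bigl((x-z)^{n+1}\bigr)$$

gives the first equality. The sum is the coefficient of $t^n$ in $g_z(w(1-t))/(1-t)$, and Cauchy's formula gives the second. ■

If $g_z(s)$ is replaced by $(s/w)^a$, the sum in (2.1) becomes

$$\Lambda_n(a)=\sum_{k=0}^n(-1)^k\binom ak=\prod_{k=1}^n\Bigl(1-\frac ak\Bigr).$$

For fixed $a<1$, Gauss's product gives $\Lambda_n(a)\sim n^{-a}/\Gamma(1-a)$. For $a\ge0$, $M\ge1$ and $n\ge2M$ we have

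$$|\Lambda_n(a)|\le e^a,\qquad 0<\Lambda_n(-a)\le e^{2M}(n/M)^a. \tag{2.2}$$

For the first bound, which holds for all $n$, the factors with $k\ge a/2$ have modulus at most $1$, and the others have modulus at most $a/k$. For the second, $\Lambda_n(-a)$ is a partial sum of the nonnegative Taylor coefficients of $(1-t)^{-a}$. It is thus at most $t^{-n}(1-t)^{-a}$, and we take $t=1-M/n$.

**Lemma 2.2.** *There are disjoint discs $B_j$ centred at the roots such that, for all $n\ge1$ and $z\in B_j$,*

$$|\Phi_n(z)-\zeta_j|\le\Bigl(1-\frac1{2d}\Bigr)|z-\zeta_j|.$$

**Proof.** Let $\zeta_j$ have multiplicity $m$. In a suitable local coordinate, $f=\xi^m$ and $z=\zeta_j+\sum_{k\ge1}\gamma_k\xi^k$. Then $g_z(s)=\zeta_j+\sum\gamma_k\xi^k(s/w)^{k/m}$ near $s=w$. By (2.2),

$$\Phi_n(z)-\zeta_j=\sum_{k\ge1}\gamma_k\Lambda_n(k/m)\xi^k=\Lambda_n(1/m)(z-\zeta_j)+O(|z-\zeta_j|^2).$$

It remains to note that $0\le\Lambda_n(1/m)\le1-1/d$. ■

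We call the discs $B_j$ *traps*. An orbit converges to $\zeta_j$ if and only if it enters $B_j$. Put

$$\lambda_n=\Lambda_n(1/d)\sim\frac{n^{-1/d}}{\Gamma(1-1/d)},\qquad L_n=\log\frac1{\lambda_n}=\frac{\log n}{d}+O(1).$$

**Lemma 2.3.** *There is a constant $A$ such that the traps lie in $|z|<A/2$ and the following holds. For each $n\ge2$ there is a meromorphic function $K_n$ on $\mathbb C\setminus\{0\}$ with*

$$\Phi_n(K_n(u))=K_n(\lambda_nu). \tag{2.3}$$

*On $|u|\ge A$ it is injective, it satisfies $|K_n(u)-u|\le A/4$, and its image contains $\{|z|\ge2A\}$.*

**Proof.** Near infinity write $f=\xi^d$ and $z=\xi+\sum_{k\ge0}\beta_k\xi^{-k}$, where $|\beta_k|=O(R^k)$ for some $R$. As in the previous proof, for $|\xi|$ larger than a constant,

$$\Phi_n(z)=\lambda_n\xi+\sum_{k\ge0}\beta_k\Lambda_n(-k/d)\,\xi^{-k}. \tag{2.4}$$

By (2.2) with $M=1$, there is $C$ such that

$$|\Phi_n(z)-\lambda_nz|\le C\qquad\text{for }|z|\ge Cn^{1/d}. \tag{2.5}$$

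Thus $\infty$ is a repelling fixed point with multiplier $1/\lambda_n$. By the Koenigs–Poincaré linearization theorem [8, §8], the iterates $\Phi_n^{k}(\lambda_n^{-k}u)$ converge to a meromorphic function $K_n$ satisfying (2.3).

Let $|u|\ge A_0$, a large constant. Induction with (2.5) gives

$$|\Phi_n^i(\lambda_n^{-k}u)-\lambda_n^{i-k}u|\le \frac{C}{1-\lambda_n}\le dC,\qquad 0\le i\le k.$$

Indeed, for $i<k$ the iterate has modulus at least $A_0/\lambda_n-dC\ge Cn^{1/d}$. Hence $|K_n(u)-u|\le dC$ for $|u|\ge A_0$. Cauchy's estimates and Rouché's theorem give the assertions once $A$ is large compared with $A_0$ and $dC$. ■

Let $\mathbb T_n$ be the torus obtained from $\mathbb C\setminus\{0\}$ by identifying $u$ with $\lambda_nu$. Let $\mu_n$ be its normalized area in the coordinate $\log u$, whose periods are $L_n$ and $2\pi i$.

For $|z|\ge2A$, let $[z]\in\mathbb T_n$ be the class of $K_n^{-1}(z)$. For a class $Y$, put $z_Y=K_n(u)$, where $u$ is its representative in $A\le|u|<A/\lambda_n$. By (2.3), the orbit of a point with $|z|\ge2A$ reaches $z_{[z]}$ after

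$$\frac{\log|z|}{L_n}+O(1) \tag{2.6}$$

steps, without entering a trap on the way.

**Lemma 2.4.** *Let $G_n$ be holomorphic on a disc $U$. Suppose that $(G_n-b_n)/a_n\to G$ locally uniformly, where $b_n\in\mathbb C$, $a_n/L_n\to+\infty$, and $G'$ has no zeros. Let $E_n\subset\mathbb T_n$ be measurable, and let $\chi_n$ be the indicator of the set where the class of $e^{G_n}$ lies in $E_n$. Then*

$$\int_U\bigl(\chi_n-\mu_n(E_n)\bigr)\psi\to0\qquad\text{for every }\psi\in L^1(U).$$

**Proof.** By density, it suffices to treat the indicator $\psi$ of a closed disc in $U$ near which $G$ is injective. For large $n$, the map $t=(G_n-b_n)/a_n$ is injective there too. Changing to the variable $t$ turns the integral into $\int h_nJ_n$, where

$$h_n(t)=\mathbf 1_{E_n}(e^{a_nt+b_n})-\mu_n(E_n)$$

and $J_n$ is the transported density. The $J_n$ converge in $L^1(\mathbb C)$ to a fixed function $J$.

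We have $|h_n|\le1$, and $h_n$ has mean zero on every axis-parallel rectangle of width $L_n/a_n$ and height $2\pi/a_n$. These sides tend to zero. Approximating $J$ by continuous functions of compact support gives $\int h_nJ\to0$. ■

## 3. One step of the higher order algorithm

Let $V$ be the finite set consisting of $0$ and the critical values of $f$. Let $W_\delta$ be the set of $w$ whose distances to the points of $V$ are at least $2\delta$ and differ pairwise by at least $2\delta$. The set $W=\bigcup_{\delta>0}W_\delta$ is open, and its complement is a finite union of lines and points. Thus $f^{-1}(W)$ has full measure.

The function $\rho$ is finite and continuous, and the singularities of $g_z$ are critical values. For $z\in f^{-1}(W)$ there is therefore exactly one $v=v(z)\in V$ with

$$|w-v|=\min\{\rho(z),|w|\}.$$

It is locally constant, and it equals $0$ exactly when $z\in\Omega$.

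The limit $z_*$ of $g_z$ at $v$ is locally constant as well. Indeed, for $w'$ near $w$, the segment $[w',v)$ stays in the open disc with centre $w$ and radius $|w-v|$. Hence each connected subset of $f^{-1}(W)$ lies either in one $\Omega_j$, or in $D$ with a single value $v\ne0$.

Put $Q=w/(w-v)$, so that $|Q|=q(z)$ on $D\cap f^{-1}(W)$.

**Lemma 3.1.** *Fix $\delta>0$ and $0<\eta<1$. The following hold as $n\to\infty$, uniformly for $z$ with $w\in W_\delta$ and $|w|\le n^{1-\eta}$.*

*(a) If $z\in\Omega_j$, then $\Phi_n(z)\to\zeta_j$.*

*(b) If $z\in D$, then $\log|\Phi_n(z)|=n\log|Q|+O(\log n)$, and $n\log|Q|\ge\delta n^\eta$.*

**Proof.** Let $r=|w-v|$, so that $2\delta\le r\le|w|$, and let $\sigma=(v-w)/r$. The only point of $V$ in the annulus $r-2\delta<|s-w|<r+2\delta$ is $v$. Hence $g_z$ extends to the disc $|s-w|<r+2\delta$ cut along $s=v+\tau\sigma$, $\tau\ge0$. For $|s-v|\le\delta$,

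$$g_z(s)=z_*+a(s-v)^{1/m}\bigl(1+O(|s-v|^{1/m})\bigr),\qquad a\ne0, \tag{3.1}$$

where $m$ is the local degree of $f$ at $z_*$. Only finitely many points $z_*$ occur, so the constants are uniform. In case (a), $z_*=\zeta_j$. In case (b), $v$ is a singularity of $g_z$, so $m\ge2$.

Apply (2.1) to $g_z-z_*$. Deform the contour into the circle $|s-w|=r+\delta$ together with the two sides of the cut. The pole $s=0$ is not crossed. In case (b) it lies outside the circle, since $|w|\ge r+2\delta$. In case (a) it is the tip of the cut, where the integrand is integrable by (3.1).

On the circle, $|s|\ge\delta$ and $g_z(s)=O(n)$. Its contribution is therefore

$$O\bigl(n^2|Q|^{n+1}(1+\delta/r)^{-n}\bigr)=|Q|^{n+1}\,O\bigl(n^2e^{-\delta n^\eta/2}\bigr). \tag{3.2}$$

On the cut, $1-s/w=Q^{-1}(1+\tau/r)$. If $J(\tau)$ denotes the jump of $g_z$, the cut contributes

$$\pm\frac{\sigma Q^{n+1}}{2\pi i}\int_0^\delta\frac{J(\tau)}{v+\tau\sigma}\Bigl(1+\frac\tau r\Bigr)^{-n-1}d\tau. \tag{3.3}$$

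Substitute $\tau=rx/n$. Note that $r/n\le n^{-\eta}$, and that $(1+x/n)^{-n-1}\le(1+x/4)^{-4}$ for $n\ge4$.

In case (a) we have $v=0$, $Q=1$ and $J=O(\tau^{1/m})$. So (3.3) is $O((r/n)^{1/m})$, which proves (a).

In case (b) we have $|v|\ge2\delta$ and $J=\kappa\tau^{1/m}(1+O(\tau^{1/m}))$, with $|\kappa|=2|a|\sin(\pi/m)\ne0$. By dominated convergence, the integral in (3.3) equals

$$\frac\kappa v\Bigl(\frac rn\Bigr)^{1+1/m}\bigl(\Gamma(1+1/m)+o(1)\bigr).$$

Thus (3.3) dominates (3.2). Also $1+2\delta/|w|\le|Q|\le1+|v|/(2\delta)$, which gives $n\log|Q|\ge\delta n^\eta$. The bounded term $z_*$ is then negligible, and (b) follows. ■

Let $\Theta$ be the finite set of angles $\theta$ such that $\operatorname{Re}((v-v')e^{-i\theta})=0$ for some distinct $v,v'\in V$. Call a direction $\varphi$ *regular* if $d\varphi\notin\Theta$ modulo $2\pi$. We have

$$|w-v|-|w-v'|=\operatorname{Re}\bigl((v'-v)e^{-i\arg w}\bigr)+O(1/|w|).$$

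So $f$ maps the far part of any closed sector of regular directions into some $W_\delta$. That far part lies in one $\Omega_j$, or in $D$ with constant $v$. We say accordingly that the direction *points to* $\Omega_j$ or to $D$.

**Lemma 3.2.**

*(a) The directions pointing to $\Omega_j$ form a proportion $\omega_j/(2\pi d)$ of the circle.*

*(b) We have $\omega\ge2\pi$, that is, $p\ge1/d$.*

*(c) Let $\zeta_j$ be simple. Consider the rays from $0$ along which the inverse branch with value $\zeta_j$ at $0$ meets a singularity. Let $\Gamma_j$ be the largest angle between consecutive such rays, with $\Gamma_j=2\pi$ if there is only one. Then $\omega_j=\max\{\Gamma_j-\pi,0\}\le\pi$.*

**Proof.** (a) Let $\theta\notin\Theta$ and $w=te^{i\theta}$ with $t$ large. The disc $|s-w|<|w|$ lies in $H_\theta$ and contains all the critical values in $H_\theta$. After these values are removed, the inclusion of the disc in $H_\theta$ induces an isomorphism of fundamental groups. So an inverse branch is holomorphic on the disc if and only if it extends to $H_\theta$.

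The $d$ preimages of $w$ lie asymptotically in the $d$ directions with $d\varphi=\theta$. Hence exactly $\nu_j(\theta)$ of these directions point to $\Omega_j$. Integrating over $\theta$ proves (a).

(b) Let $k(\theta)$ count, with multiplicity, the critical points whose values lie in $H_\theta$. By the minimum principle, each component $U$ of $f^{-1}(H_\theta)$ is simply connected. It is mapped properly onto $H_\theta$ with some degree $d_U$. By the Riemann–Hurwitz formula it contains $d_U-1$ critical points.

The components with $d_U\ge2$ therefore have total degree at most $2k(\theta)$. Thus $\nu=\sum_j\nu_j$ satisfies $\nu(\theta)\ge d-2k(\theta)$. Since $k(\theta)+k(\theta+\pi)\le d-1$, we obtain

$$\nu(\theta)+\nu(\theta+\pi)\ge2.$$

Integrating over $[0,\pi]$ proves (b).

(c) There is at least one singular ray, because $f$ has no entire inverse. Radial continuation shows that the branch extends to $H_\theta$ exactly when $H_\theta$ contains no singular ray. At most one gap between such rays exceeds $\pi$, and the formula follows. ■

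The next lemma shows that a divergent step acts as a restart. The sets $E_n$ may depend on $n$ in an arbitrary way, so the lemma can be applied to the basins themselves.

**Lemma 3.3.** *Let $E_n\subset\mathbb T_n$ be measurable.*

*(a) If $z$ has a fixed probability density, then*

$$\mathbb P\bigl(z\in D,\ |\Phi_n(z)|\ge2A,\ [\Phi_n(z)]\in E_n\bigr)=\mu_n(E_n)\,\mathbb P(z\in D)+o(1).$$

*(b) Fix $0<\eta<1/2$ and put $M_n=n^{1-\eta/2}$. Let $\mathcal S_{n,j}$ be the set of classes $Y$ with $\Phi_n(z_Y)\in B_j$. Let $\mathcal R_n$ be the set of classes with $2A\le|\Phi_n(z_Y)|\le e^{M_n}$ and $[\Phi_n(z_Y)]\in E_n$. Then*

$$\mu_n(\mathcal S_{n,j})\ge(1-2\eta)\frac{\omega_j}{2\pi d}-o(1),\qquad \mu_n(\mathcal R_n)\ge(1-2\eta)(1-p)\,\mu_n(E_n)-o(1).$$

**Proof.** (a) Up to a null set, $D$ is a countable disjoint union of discs $U$ with closures in $D\cap f^{-1}(W)$. It suffices to treat one of them.

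On $U$, Lemma 3.1 shows that $\Phi_n\to\infty$ uniformly and that $\log(\Phi_nQ^{-n})$ is holomorphic with real part $O(\log n)$. By the Borel–Carathéodory inequality, this logarithm differs from a constant $b_n$ by $O(\log n)$ on compact subsets. Since $K_n^{-1}(x)=x+O(1)$,

$$G_n:=\log K_n^{-1}(\Phi_n)=n\log Q+b_n+O(\log n). \tag{3.4}$$

Moreover $(\log Q)'=-vf'(z)/(w(w-v))\ne0$. Lemma 2.4 applies with $a_n=n$.

(b) Take any sequence of radii with $n^\eta\le r_n^d\le n^{1-\eta}$. Consider the points $u=r_ne^\tau$, with $\tau$ in the rectangle $P=[0,1]\times[0,2\pi]$. For large $n$ they lie in $A\le|u|<A/\lambda_n$. Up to a null set, $P$ is a countable disjoint union of discs $U$ on whose closures $\operatorname{Im}\tau$ is regular. On each such disc,

$$z=K_n(u)=r_ne^\tau(1+o(1)),\qquad w=r_n^de^{d\tau}(1+o(1)).$$

So Lemma 3.1 applies there for large $n$, with a fixed $\delta$ and with $\eta/2$ in place of $\eta$.

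If the directions of $U$ point to $\Omega_j$, then $\Phi_n(z)\in B_j$ for large $n$. If they point to $D$, then

$$n\log Q=-n\log(1-v/w)=a_n\bigl(ve^{-d\tau}+o(1)\bigr),\qquad a_n=n/r_n^d\in[n^\eta,n^{1-\eta}].$$

In this case $2A\le|\Phi_n(z)|\le e^{M_n}$ for large $n$, and (3.4) holds as a function of $\tau$. Since $a_n/\log n\to\infty$, Lemma 2.4 applies with $G=ve^{-d\tau}$.

By Lemma 3.2(a), the proportion of $P$ corresponding to $\mathcal S_{n,j}$ is therefore at least $\omega_j/(2\pi d)-o(1)$. The proportion corresponding to $\mathcal R_n$ is at least $(1-p)\mu_n(E_n)-o(1)$.

The sequence $r_n$ was arbitrary, so these errors are uniform over the allowed radii. The allowed values of $\log r_n$ fill an interval of length $(1-2\eta)L_n+O(1)$. Dividing it into unit intervals and summing proves (b). ■

## 4. Convergence results

Let $T_n(z)$ be the number of iterations needed to enter a trap, with $T_n(z)=\infty$ if this never happens.

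**Theorem 4.1.** *Let $f$ be any fixed complex polynomial of degree $d\ge2$, and let the starting point $z$ have a fixed probability density on $\mathbb C$. Then, as $n\to\infty$:*

*(a) For each root $\zeta_j$,*

$$\mathbb P\Bigl(\lim_{k\to\infty}\Phi_n^k(z)=\zeta_j\Bigr)\ \longrightarrow\ \mathbb P(z\in\Omega_j)+\frac{\omega_j}{\omega}\,\mathbb P(z\in D).$$

*In particular, the probability of converging to some root tends to $1$.*

*(b) For almost every $z\in\Omega$, we have $T_n(z)\le1$ for all large $n$. On $D$,*

$$\frac{\log n}{n}\,T_n(z)\ \longrightarrow\ d\log q(z)\qquad\text{in probability.}$$

**Proof.** For almost every $z\in\Omega_j$, Lemma 3.1(a) gives $\Phi_n(z)\in B_j$ for all large $n$. This settles the contribution of $\Omega$.

Let $E_{n,j}(t)\subset\mathbb T_n$ be the set of classes $Y$ such that the orbit of $z_Y$ enters $B_j$ within $t$ steps. Fix $\eta$ and an integer $k\ge0$, and apply Lemma 3.3(b) with $E_n=E_{n,j}(kM_n)$.

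If $Y\in\mathcal R_n$, then by (2.6) the orbit of $z_Y$ reaches a point $z_{Y'}$ with $Y'\in E_n$ in at most $M_n/L_n+O(1)$ steps. This is at most $M_n$ for large $n$. Hence the disjoint sets $\mathcal S_{n,j}$ and $\mathcal R_n$ both lie in $E_{n,j}((k+1)M_n)$. The nondecreasing numbers $x_k=\liminf_n\mu_n(E_{n,j}(kM_n))$ therefore satisfy

$$x_{k+1}\ge(1-2\eta)\Bigl(\frac{\omega_j}{2\pi d}+(1-p)x_k\Bigr). \tag{4.1}$$

Fix $\varepsilon>0$ and put $F_{n,j}=E_{n,j}(\varepsilon n/\log n)$. For fixed $k$ we have $kM_n=o(n/\log n)$, so (4.1) gives

$$\liminf_n\mu_n(F_{n,j})\ \ge\ \lim_kx_k\ \ge\ \frac{(1-2\eta)\,\omega_j/(2\pi d)}{1-(1-2\eta)(1-p)}.$$

Since $p>0$ by Lemma 3.2(b), the last expression tends to $\omega_j/\omega$ as $\eta\to0$. For each $n$ the sets $F_{n,j}$ are disjoint, and the numbers $\omega_j/\omega$ sum to $1$. It follows that

$$\mu_n(F_{n,j})\to\omega_j/\omega. \tag{4.2}$$

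By Lemma 3.3(a), the event

$$z\in D,\qquad |\Phi_n(z)|\ge2A,\qquad [\Phi_n(z)]\in F_{n,j}$$

has probability tending to $(\omega_j/\omega)\,\mathbb P(z\in D)$. On this event the orbit converges to $\zeta_j$. These events are disjoint for different $j$, and their total probability tends to $\mathbb P(z\in D)$. This proves (a).

On the same events, (2.6) gives

$$\Bigl|T_n(z)-\frac{\log|\Phi_n(z)|}{L_n}\Bigr|\le\frac{\varepsilon n}{\log n}+O(1).$$

For almost every $z\in D$, Lemma 3.1(b) gives $\log|\Phi_n(z)|\sim n\log q(z)$. Since $L_n\sim(\log n)/d$ and $\varepsilon$ is arbitrary, (b) follows. ■

The density may be concentrated on any disc in $D$. Every such disc is thus shared among the basins in the same limiting proportions $\omega_j/\omega$. This has a geometric consequence.

**Corollary 4.2.** *If all roots of $f$ are simple, the Julia sets of $\Phi_n$ converge, in the Hausdorff metric of the sphere, to the closure $\overline D$. This set has nonempty interior and contains $\infty$.*

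**Proof.** By Lemma 3.2, $\omega\ge2\pi$ and each $\omega_j\le\pi$. So at least two weights are positive, and $p\le1/2$. In particular some directions point to $D$, so the open set $D$ is unbounded.

By Theorem 4.1, each disc in $D$ meets two different basins for large $n$. It therefore meets the Julia set.

Next suppose that $\rho(z)=|w|$. Then $g_z$ has a singularity $v$ with $|v-w|=|w|$, and $v\neq0$ because the roots are simple. For small $t>0$, the point $g_z(w+t(v-w))$ has

$$\rho=(1-t)|w|<|w+t(v-w)|,$$

so it lies in $D$. Hence the complement of $\overline D$ is contained in $\{\rho>|f|\}$. On compact subsets of this open set, the sums (2.1) converge uniformly to roots. These subsets lie in the Fatou set for large $n$. ■

One may ask whether, for fixed $f$, the exceptional set in Theorem 4.1 is null for all large $n$. It need not be. The proof below is modelled on the usual construction of superattracting cycles near a parameter at which a critical orbit lands on a repelling point.

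**Theorem 4.3.** *For a residual set of $c$ in $\{|c|>2\}$, the method applied to $f_c(z)=z^3-3z-c$ has an attracting cycle other than a root for infinitely many $n$.*

**Proof.** Write $\Phi_{n,c}$ for the iteration, and let $n$ be odd. The inverse of $z^3-3z$ at $0$ is the odd function

$$h(s)=\sum_k h_ks^k,\qquad h_{2k+1}=-\frac{1}{(2k+1)3^{3k+1}}\binom{3k}{k}.$$

Differentiating the sum in (2.1) gives $\Phi_n'(z)=f'(z)\,g_z^{(n+1)}(w)(-w)^n/n!$. Hence $0$ is a critical point of $\Phi_{n,c}$. Since $h_n/h_{n-2}\to1/4$, we have, locally uniformly in $|c|>2$,

$$\Phi_{n,c}(0)=\sum_{k\le n}h_kc^k=h_nc^n\bigl((1-4c^{-2})^{-1}+o(1)\bigr). \tag{4.3}$$

By (2.4) and dominated convergence, using (2.2) with $M$ large,

$$\Phi_{n,c}(u/\lambda_n)\ \to\ \Psi_c(u)=u+\sum_{k\ge0}\frac{\beta_k(c)}{\Gamma(2/3)^k\,\Gamma(1+k/3)}\,u^{-k}, \tag{4.4}$$

locally uniformly in $c$ and in $u\ne0$. Substitution in $z^3-3z-c=\xi^3$ gives $\beta_0=0$, $\beta_1=1$, $\beta_2=c/3$ and $\beta_3=0$.

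Thus $x\Psi_c(1/x)$ is an entire function of order at most $3$. Its coefficients of $x$ and $x^4$ vanish, and its coefficient of $x^2$ does not. If it had no zero, Hadamard's theorem would make it equal to $\exp(ax^2+bx^3)$ with $a\ne0$. Its coefficient of $x^4$ would then be $a^2/2\neq0$. So $\Psi_c$ has a zero in $\mathbb C\setminus\{0\}$.

Fix $|c_0|>2$ and a zero $u_0$ of $\Psi_{c_0}$. By (4.3), the function $c\mapsto\log\Phi_{n,c}(0)$ has derivative $n/c+O(1)$ near $c_0$. The image of the disc $|c-c_0|<(\log n)^2/n$ therefore contains a point of $\log u_0+L_n\mathbb Z+2\pi i\mathbb Z$ for large $n$. This gives $c_n\to c_0$ and integers $k_n\to\infty$ with

$$\lambda_n^{k_n}\Phi_{n,c_n}(0)=u_0.$$

Put $c=c_n+t/n$, with $t$ bounded. Then $\lambda_n^{k_n}\Phi_{n,c}(0)\to u_0e^{t/c_0}$ by (4.3). Estimate (2.5) is locally uniform in $c$. Applying it $k_n-1$ times gives

$$\Phi_{n,c}^{k_n}(0)=\bigl(u_0e^{t/c_0}+o(1)\bigr)/\lambda_n.$$

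By (4.4), $\Phi_{n,c}^{k_n+1}(0)\to\Psi_{c_0}(u_0e^{t/c_0})$ locally uniformly in $t$. The limit is nonconstant and vanishes at $t=0$. By Hurwitz's theorem, for all large odd $n$ there is $c$ near $c_0$ for which $0$ is periodic.

This cycle is superattracting. It is not a root, since $f_c(0)\ne0$, and it persists as an attracting cycle for nearby $c$. So, for every $N$, the parameters having such a cycle for some $n\ge N$ contain a dense open subset of $\{|c|>2\}$. Intersecting over $N$ completes the proof. ■

## 5. Implementation Issues

The weights can often be read off from Lemma 3.2(c).

For $f=z^d-1$, every inverse branch has a single singular ray, so all the weights equal $\pi$. Here $D=\{\operatorname{Re}z^d<1/2\}$, and every disc in $D$ is in the limit shared equally among the $d$ roots.

Suppose instead that all roots of $f$ are real and simple. The branch at a root other than the smallest and the largest is singular along two opposite rays, so its weight is zero. Since $\omega\ge2\pi$, each of the two extreme roots has weight $\pi$. In the limit, half of $D$ goes to the smallest root and half to the largest, whatever the position of the starting point in $D$. In this case $p=1/d$, so Lemma 3.2(b) is sharp in every degree.

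By Theorem 4.1(b), a high order is expensive on $D$. The iterates reach modulus about $q(z)^n$, and nearly all the time is spent coming back. That return only serves to produce a new random point, which can be drawn directly.

Let $z$ be uniform on the circle $|z|=n^{1/(2d)}$. By Lemmas 3.1 and 3.2, the probability that $\Phi_n(z)$ lies in a trap tends to $p$. For fixed $f$, independent draws on this circle, with one step from each, thus reach a trap after

$$1/p+o(1)\le d+o(1)$$

steps on average.

## 6. Conclusions

For every fixed complex polynomial of degree at least two, the embedded-relaxed method converges from a set of starting points whose probability, under any fixed density, tends to one as the order grows. The limiting share of each root and the asymptotic number of iterations have been determined. Where the underlying series diverges, the method restarts itself, and the root it finds is governed by half-planes on the Riemann surface of $f^{-1}$.

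The proofs give no rate of convergence and no uniformity in $f$. They do not cover starting points confined to the real line. Two questions remain open. The first is whether, for Lebesgue almost every polynomial, the method converges almost everywhere at all large orders. The second is whether a similar limit law holds for polynomial systems without zeros at infinity.
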